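\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hx}{\widehat{x}}

\title{Near Bayes Optimality of Anisotropically Dilated Regularizers\\ under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a regularizer specified by two functions on the sphere reconstruct as well as the posterior mean? We study this question for the \textbf{anisotropically dilated gauges} of Newman and Leong, which are affine along every ray. Consider any distribution on $\R^d$, $d\ge2$, with finite second moment, any linear forward operator of rank $n$, and white Gaussian noise of level $\sigma$. We prove that there is a dilated gauge, depending on the distribution and the operator, whose global minimizers come within $O(\sigma^2(n^{3/4}\sqrt{\Delta}+\Delta))$ of the Bayes prediction error, where $\Delta=\log(2+\snr)$. In denoising this bounds the excess reconstruction error. For bounded signals we also obtain a reconstruction bound for general operators, with a conditioning factor. The prediction bound holds for gauges raised to any power $\tau\ge1$. In contrast, an excess of order $\sigma^2n$ can be unavoidable for each $\tau<1$, and for every $\tau$ if the dilation profile is constant. The latter happens even for a distribution of zero isotropy cost. The proof combines a concavity property of the Gaussian Shtarkov integral with an inequality that converts a tempered likelihood of the noisy data into a bound on prediction error. That inequality also yields an oracle bound for regularizers learned from noisy observations alone.
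\end{abstract}

\section{Introduction}\label{sec:intro}

A variational method estimates a signal $X$ from measurements $Y=AX+\sigma Z$ by minimizing the sum of a least-squares term and a regularizer. When $X$ is drawn from a distribution $P$, one would like to know which regularizer suits $P$, and how much is lost by requiring it to have a simple geometric form.

Leong, O'Reilly, Soh and Chandrasekaran \cite{LOSC} answered the first question among gauges $\|\cdot\|_K$ of star bodies, with the Kullback--Leibler (KL) divergence from $P$ to the associated Gibbs density as their criterion. Newman and Leong \cite{NL} enlarged this family by \emph{anisotropic dilation}, which stretches the ray in direction $u$ by a factor $g(u)$. The resulting regularizers have the form
\begin{equation}\label{eq:energy}
E_{K,g,\tau}(x)=\left(\frac{\|x\|_K}{g(u)}\right)^{\tau}+d\log g(u),\qquad u=\frac{x}{\|x\|},
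\end{equation}
with $\tau=1$ as the principal case. They computed the KL-optimal pair $(K,g)$ and the gain in KL divergence that $g$ provides, which they call the isotropy cost. They identified the passage from such results to reconstruction guarantees as a central open direction \cite[Section 7]{NL}. We consider three forms of that problem.
\begin{enumerate}
\item How close to the Bayes error can a regularizer of the form \eqref{eq:energy} come when $P$ is arbitrary?
\item Is the profile $g$ needed for this, and does the isotropy cost tell us when?
\item Is there a measure of distributional fit that certifies a small error?
\end{enumerate}

There is reason to expect a large loss in the first question. For $\tau=1$, the energy \eqref{eq:energy} is affine along each ray, while the penalty that reproduces the posterior mean is strictly convex already for a Gaussian prior. A tangent line lies below such a penalty. Making the penalty affine therefore lowers it along whole rays, and any of these rays might capture the global minimum. We show that, for every $P$ with finite second moment, the slopes and intercepts can be chosen so that this effect is small.

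\subsection{Our Contributions}

Throughout, $d\ge2$, the noise is white and Gaussian, $A$ has rank $n$, and $P$ has finite second moment. We write $\snr(\sigma)=\E\|AX\|^2/\sigma^2$, and $C$ denotes an absolute constant.

\paragraph{Near Bayes Optimality} In Section~\ref{sec:bayes} we prove that, for every $\tau\ge1$ and $\sigma_0>0$, there is a pair $(K,g)$ with the following property. For every $\sigma\ge\sigma_0$, global minimizers $\hx$ of $\|Y-Ax\|^2/(2\sigma^2)+E_{K,\sigma g,\tau}(x)$ satisfy
\begin{equation}\label{eq:headline}
\E\|A(\hx-X)\|^2\le\E\|A(\E[X\mid Y]-X)\|^2+C\sigma^2\big(n^{3/4}\sqrt\Delta+\Delta\big),\qquad \Delta=\log(2+\snr(\sigma_0)).
\end{equation}
Thus in denoising the excess error per coordinate is $o(\sigma^2)$ as $d\to\infty$, uniformly over $P$ with $\Delta=o(\sqrt d)$. We derive \eqref{eq:headline} from an inequality in which no dimension appears (Theorem~\ref{thm:main}). For bounded signals, $\tau=1$ and a fixed $\sigma$, we also control $\E\|\hx-X\|^2$ when $A$ has a kernel (Theorem~\ref{thm:signal}).

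\paragraph{Necessity of the Profile and of the Degree} In Section~\ref{sec:sharp} we show that for each $\tau<1$ there is a Gaussian prior on which no energy \eqref{eq:energy} denoises better than the zero estimator. We also give a three-component Gaussian mixture on which every power of every gauge has excess denoising error of order $d\sigma^2$. This mixture has zero isotropy cost. Anisotropic dilation can therefore lower the error by a constant factor while offering no gain in KL divergence.

\paragraph{A Loss that Certifies the Error} Section~\ref{sec:loss} introduces a tempered likelihood of the noisy data and shows that it controls the prediction error of any regularizer. Section~\ref{sec:geometry} contains the geometric core of the paper: in the coding problem behind this loss, ray-affine penalties cost only a logarithmic term more than arbitrary ones. Section~\ref{sec:learning} deduces a finite-sample oracle inequality for learning $(K,g)$ from a countable family without clean data.

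\medskip
These results concern what the class \eqref{eq:energy} can express. The pair $(K,g)$ depends on $A$ as well as on $P$. We prove no regularity for it beyond continuity, and we give no efficient algorithm for the nonconvex minimization.

\subsection{Related Work}

\paragraph{Optimal Regularization} The star-body theory of \cite{LOSC} has been extended to critic-based losses \cite{LOS24}, to distributional robustness \cite{LOS25}, and to anisotropic dilation \cite{NL}. These works optimize criteria other than the reconstruction error. Alberti et al.\ \cite{Alberti} optimize the mean squared error among Tikhonov regularizers. We know of no earlier result that compares dilated gauges with the posterior mean for general distributions.

\paragraph{Posterior Means as Variational Estimators} Gribonval \cite{Gribonval} showed that the posterior mean in Gaussian denoising solves a penalized least-squares problem. Gribonval and Machart \cite{GM} treated linear inverse problems, using a penalty that depends on the operator. Those penalties are exact, but they have no prescribed geometric form. Liu \cite{Liu} showed that for a compactly supported prior other than a point mass, one penalty cannot be exact at two noise levels. Our statement across noise levels is consistent with this, since it is approximate and rescales $g$ with $\sigma$. Convexity, the most common restriction on a penalty, can force a gap to the Bayes error under random designs \cite{CM,TYR}.

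\paragraph{Universal Coding and Convex Geometry} Our normalizing constant is a weighted version of Shtarkov's integral \cite{Shtarkov}. The use of tempered code lengths to bound risk comes from the minimum description length literature \cite{BC,GrMe}. Here we combine that idea with the I-MMSE identity \cite{GSV} to compare directly with the Bayes error. Mourtada \cite{Mourtada} identified the unweighted Gaussian integral with the Wills functional, whose logarithm is concave along dilates of a convex body \cite{AHY}. Theorem~\ref{thm:concave} is a counterpart for finitely supported measures. It is closely related to the displacement convexity of entropy \cite{McCann,AGS}, and we prove it directly from Pr\'ekopa's theorem \cite{Prekopa}. The main new step is Theorem~\ref{thm:affine}, which passes from one common dilation to a separate dilation of each ray.

\section{Preliminaries}\label{sec:prelim}

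\paragraph{Dilated Energies} We write $\|\cdot\|$ for the Euclidean and operator norms. Let $G$ be the set of positive continuous functions on $\Sph$. A star body $K$ is determined by its radial function $\rho_K\in G$, and its gauge is $\|ru\|_K=r/\rho_K(u)$. For $g\in G$ and $\tau>0$, we call \eqref{eq:energy} a \emph{dilated energy of degree $\tau$}. As in \cite{NL}, its value at the origin is $d\log\min g$. It is then lower semicontinuous and coercive.

The dilated energies are exactly the functions
\begin{equation}\label{eq:alphabeta}
E(ru)=\alpha(u)r^\tau+\beta(u)\quad(r>0),\qquad E(0)=\min\beta,
\end{equation}
with $\alpha\in G$ and $\beta$ continuous. Indeed, take $g=e^{\beta/d}$ and $\rho_K=\alpha^{-1/\tau}/g$. Replacing $(K,g)$ by $(cK,g/c)$ only adds a constant to $E$, so $K$ can always be given unit volume.

\paragraph{The Observation Model} Let $X\sim P$ with $\E\|X\|^2<\infty$, let $Z\sim\mathcal N(0,I_n)$ be independent of $X$, and put $Y=AX+\sigma Z$. We assume that $A\in\R^{n\times d}$ has rank $n\ge1$; any nonzero operator reduces to this case by projecting $Y$ onto its range. Let $A^+$ be the pseudoinverse. The Bayes prediction error is
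\[
V(\sigma):=\E\|AX-\E[AX\mid AX+\sigma Z]\|^2,
\]
which is nondecreasing in $\sigma$. An \emph{$\eta$-minimizer} of an objective is a measurable function of the data whose objective value is within $\eta$ of the infimum. A \emph{minimizer} is a $0$-minimizer.

Since $E_{K,\sigma g,\tau}(x)=E_{K,g,\tau}(x/\sigma)+d\log\sigma$, dividing $X$, $Y$ and $x$ by $\sigma$ reduces any one noise level to $\sigma=1$.

\paragraph{Information Identities} At unit noise we write
\[
U:=AX,\qquad \Gamma:=\E\|U\|^2,\qquad V:=V(1),\qquad I(\theta):=I(U;\theta U+Z).
\]
Let $\gamma$ be the standard Gaussian density on $\R^n$. The chain rule gives
\begin{equation}\label{eq:KL}
\KL(\operatorname{law}(\theta U+Z)\,\|\,\gamma)=\tfrac12\theta^2\Gamma-I(\theta).
\end{equation}
The I-MMSE identity \cite{GSV} states that $I'(\theta)=\theta V(1/\theta)$ for $\theta>0$. Hence
\begin{equation}\label{eq:immse}
I(1)-I(s)\le\tfrac12(1-s^2)V(1/s),\qquad 0<s\le1.
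\end{equation}
We also use the Donsker--Varadhan inequality $\E_Qf\le\KL(Q\|Q')+\log\E_{Q'}e^f$.

\section{From Distributional Fit to Prediction Error}\label{sec:loss}

In this section $\sigma=1$. A \emph{regularizer} is any function $R:\R^d\to\R\cup\{+\infty\}$ that is bounded below and not identically $+\infty$. For $s\in(0,1]$, set
\begin{align*}
\Phi_{R,s}(y)&:=\sup_x\Big\{\ip{y}{Ax}-\frac s2\|Ax\|^2-R(x)\Big\},\\
\Zc_s(R)&:=\int_{\R^n}\sup_x\,\gamma(y-sAx)e^{-sR(x)}\,\mathrm dy=\E\,e^{s\Phi_{R,s}(Z)}.
\end{align*}
The function $\Phi_{R,s}$ is convex and grows at most quadratically, so it is integrable against any law with finite second moment.

\begin{definition}[Tempered Loss]
The tempered loss of $R$ and its reference value are
\[
L_s(R):=-\E\,\Phi_{R,1}(Y)+\frac1s\log\Zc_s(R),\qquad
\ell_s:=-\frac\Gamma2-\frac{1-s}{2}V+\frac{I(1)}{s}.
\]
\end{definition}

The loss is unchanged when a constant is added to $R$, and it depends on $P$ only through the law of $Y$. If $\Zc_1(R)<\infty$, then \eqref{eq:KL} shows that $L_1(R)-\ell_1$ is the KL divergence from the law of $Y$ to the density proportional to
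\[
\exp\Big(-\inf_x\big\{\tfrac12\|y-Ax\|^2+R(x)\big\}\Big).
\]
So $L_1$ fits the noisy data by the optimal value of the variational problem. Taking $s$ slightly below one turns this fit into an error bound.

\begin{theorem}[The Tempered Loss Controls the Error]\label{thm:calibration}
Let $\varepsilon>0$ and $s=1/(1+\varepsilon)$. For every regularizer $R$ and every $\eta$-minimizer $\hx$ of $\frac12\|Y-Ax\|^2+R(x)$,
\[
\E\|A(\hx-X)\|^2\le(2+\varepsilon)V(1+\varepsilon)-V+\frac{2(1+\varepsilon)}{\varepsilon}\big(L_s(R)-\ell_s+\eta\big).
\]
\end{theorem}

\begin{proof}
Use $\hx$ as a candidate in the supremum defining $\Phi_{R,s}(sU+Z)$. Since $Y=U+Z$, this gives
\[
\Phi_{R,s}(sU+Z)\ge\Phi_{R,1}(Y)-\eta+\frac{1-s}{2}\big(\|A\hx-U\|^2-\|U\|^2\big).
\]
By the Donsker--Varadhan inequality and \eqref{eq:KL},
\[
s\,\E\,\Phi_{R,s}(sU+Z)\le\log\Zc_s(R)+\tfrac12s^2\Gamma-I(s).
\]
Combining the two displays,
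\[
\frac{1-s}{2}\,\E\|A\hx-U\|^2\le L_s(R)+\eta+\frac\Gamma2-\frac{I(s)}{s}
=\big(L_s(R)-\ell_s+\eta\big)-\frac{1-s}{2}V+\frac{I(1)-I(s)}{s}.
\]
Apply \eqref{eq:immse}, and use $(1+s)/s=2+\varepsilon$ and $2/(1-s)=2(1+\varepsilon)/\varepsilon$.
\end{proof}

It remains to find a dilated energy whose loss is at most $\ell_s$ plus a small term.

\section{The Shtarkov Integral under Dilation}\label{sec:geometry}

\subsection{Definition and Concavity}

Let $v=(v_i)_{i\in S}$ be a finite family of points in $\R^n$. For $R\in\R^S$ and $\nu\in[0,\infty)^S$, define
\[
\Zc(v,R):=\int_{\R^n}\max_{i\in S}\gamma(y-v_i)e^{-R_i}\,\mathrm dy,\qquad
W(v,\nu):=\inf\{\ip{\nu}{R}:\Zc(v,R)\le1\}.
\]
We call $R$ \emph{feasible} for $v$ if $\Zc(v,R)\le1$. Thus $W(v,\nu)$ is the least total penalty that a normalized regularizer can assign to $\nu$. We write $|\nu|=\sum_i\nu_i$.

\begin{lemma}[Elementary Properties]\label{lem:elementary}\leavevmode
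\begin{enumerate}
\item[(i)] Feasible vectors are nonnegative, so $W\ge0$. Also $W(0,\nu)=0$, and deleting indices with $\nu_i=0$ does not change $W$.
\item[(ii)] The function $W(v,\cdot)$ is positively homogeneous, superadditive and upper semicontinuous.
\item[(iii)] If $\nu=\sum_k\nu_k$ is a finite sum with $\nu_k\in[0,\infty)^S$, and $p_k>0$ satisfy $\sum_kp_k\le1$, then
\[
W(v,\nu)\le\sum_kW(v,\nu_k)+\sum_k|\nu_k|\log(1/p_k).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), note that $\Zc(v,R)\ge e^{-R_i}$ and that $R=0$ is feasible when $v=0$. A feasible vector stays feasible on a subfamily. Conversely, a feasible vector on a subfamily, increased by any $\delta>0$, extends to a feasible vector with large remaining entries. Part (ii) holds for any infimum of linear functions. For (iii), if each $R^k$ is feasible, then so is the coordinatewise minimum of the vectors $R^k+\log(1/p_k)$.
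\end{proof}

\begin{theorem}[Concavity under Dilation]\label{thm:concave}
If the points $v_i$ are distinct, then $t\mapsto W(tv,\nu)$ is concave and nondecreasing on $[0,\infty)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:elementary}, we may assume that $\nu$ is a probability vector with positive entries. For $\psi\in\R^S$, consider the cells
\[
D_i(\psi):=\{y:\ip{y}{v_i}-\psi_i\ge\ip{y}{v_j}-\psi_j\text{ for all }j\}.
\]
They cover $\R^n$, and they overlap in null sets because the $v_i$ are distinct. Put $\pi_i(t,\psi):=\mathbb P(tv_i+Z\in D_i(\psi))$. We claim that for $t>0$,
\begin{equation}\label{eq:dual}
W(tv,\nu)=\max_\psi\sum_i\nu_i\log\frac{\pi_i(t,\psi)}{\nu_i}.
\end{equation}

If $R$ is feasible for $tv$, then integrating cell by cell gives $\sum_ie^{-R_i}\pi_i(t,\psi)\le1$ for every $\psi$. By Jensen's inequality, $\sum_i\nu_i\log(e^{-R_i}\pi_i/\nu_i)\le0$. This proves that the left side of \eqref{eq:dual} is at least the right side.

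For the converse, the feasible set is a closed subset of $[0,\infty)^S$, so the infimum defining $W(tv,\nu)$ is attained at some $R^*$. This vector satisfies $\Zc(tv,R^*)=1$ and minimizes $\ip{\nu}{R}+\log\Zc(tv,R)$ over $\R^S$. Set $\psi_i^*=t\|v_i\|^2/2+R_i^*/t$. The index $i$ attains the maximum in the integrand of $\Zc(tv,R^*)$ exactly on $D_i(\psi^*)$. Since the maximizer is unique almost everywhere, dominated convergence gives
\[
\frac{\partial\Zc}{\partial R_i}(tv,R^*)=-e^{-R_i^*}\pi_i(t,\psi^*).
\]
Stationarity yields $\nu_i=e^{-R_i^*}\pi_i(t,\psi^*)$, so equality holds in \eqref{eq:dual} at $\psi^*$.

The condition $tv_i+z\in D_i(\psi)$ is a system of linear inequalities in $(z,t,\psi)$. Pr\'ekopa's theorem \cite{Prekopa} states that marginals of log-concave functions are log-concave, so $\log\pi_i$ is jointly concave in $(t,\psi)$. Maximizing over $\psi$ preserves concavity in $t$. Hence $W(tv,\nu)$ is concave on $(0,\infty)$. It is nonnegative and vanishes at $t=0$, so it is concave on $[0,\infty)$. Finally, a nonnegative concave function on $[0,\infty)$ is nondecreasing.
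\end{proof}

\subsection{The Cost of Being Affine along Rays}

We now replace each point $v_i$ by the whole ray through it and require the penalty to be affine on that ray.

\begin{theorem}[Ray-Affine Penalties Have Logarithmic Cost]\label{thm:affine}
Let the points $v_i$ be distinct and let $\mu$ be a probability vector on $S$. Let $N\ge2$ be an integer with $W(v,\mu)\le N$ and $\sum_i\mu_i\|v_i\|^2\le N^2$. Then there are $a_i\ge1$ and $b_i\ge0$ such that
\begin{align}
\int_{\R^n}\sup_{i\in S,\;t\ge0}\gamma(y-tv_i)e^{-a_it-b_i}\,\mathrm dy&\le1,\label{eq:affine1}\\
\sum_i\mu_i(a_i+b_i)&\le W(v,\mu)+6\log N+6.\label{eq:affine2}
\end{align}
\end{theorem}

The extra cost depends on neither the dimension nor the number of points. By duality, we must bound $W$ after each point $v_i$ has been multiplied by a random factor of mean at most one, whose law may depend on $i$. Theorem~\ref{thm:concave} handles the case in which all points share one law. After discretization there are only polynomially many extreme laws, and recording which one is used costs $O(\log N)$.

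\begin{proof}
Choose an integer $T\ge N$ so large that $|S|\sum_{k>NT}e^{-k/N}\le1$. Let $\mathbb T=\{0,1/N,2/N,\dots,T\}$, and let $\bar v$ be the family $(tv_i)$ indexed by $(i,t)\in S\times\mathbb T$. For a probability vector $\pi$ on $S\times\mathbb T$, write $\pi_t\in[0,\infty)^S$ for its slice at $t$. Let $\Pi$ be the set of such vectors with
\[
\sum_t\pi_t=\mu,\qquad\sum_tt\,\pi_t\le\mu\quad\text{coordinatewise}.
\]

\paragraph{Step 1: Random dilations.} We show that
\begin{equation}\label{eq:step1}
W(\bar v,\pi)\le W(v,\mu)+6\log N+3\qquad\text{for all }\pi\in\Pi.
\end{equation}
Put $\kappa=N/(N+1)$. The weights $p_t=\kappa^{Nt}/(N+1)$ sum to at most one and satisfy $\log(1/p_t)\le\log(N+1)+t$. Parts (i) and (iii) of Lemma~\ref{lem:elementary} give
\begin{equation}\label{eq:slices}
W(\bar v,\pi)\le\sum_{t\in\mathbb T}W(tv,\pi_t)+\log(N+1)+1.
\end{equation}

We next move the mass at scales above $N$ down to scale $N$. On $\mathbb T_N:=\mathbb T\cap[0,N]$, define
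\[
\pi_t'=\kappa\pi_t\quad(0<t<N),\qquad
\pi_N'=\kappa\sum_{t\ge N}\frac tN\,\pi_t,\qquad
\pi_0'=\mu-\sum_{0<t\le N}\pi_t'.
\]
Then $\sum_{0<t\le N}\pi'_t\le\kappa(\mu+\mu/N)=\mu$, so $\pi_0'\ge0$. Also $\sum_tt\pi_t'=\kappa\sum_tt\pi_t\le\mu$. Theorem~\ref{thm:concave} gives $W(tv,\nu)\le(t/N)W(Nv,\nu)$ for $t\ge N$. With Lemma~\ref{lem:elementary}(ii), this yields
\begin{equation}\label{eq:truncate}
\kappa\sum_{t\in\mathbb T}W(tv,\pi_t)\le\sum_{t\in\mathbb T_N}W(tv,\pi'_t).
\end{equation}

Consider the polytope of probability vectors on $\mathbb T_N$ with mean at most one. Its vertices $\theta^1,\dots,\theta^J$ are the point masses at $t\le1$ and the laws of mean one on pairs $t_-<1<t_+$. Hence $J=(N+1)+N(N^2-N)\le N^3$. For each $i$ with $\mu_i>0$, write $(\pi'_t(i)/\mu_i)_t$ as a convex combination of these vertices. This produces $\nu_1,\dots,\nu_J\in[0,\infty)^S$ with
\[
\sum_k\nu_k=\mu,\qquad\pi_t'=\sum_k\theta_t^k\nu_k.
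\]
Apply Lemma~\ref{lem:elementary}(iii) with $p_k=1/J$, then Jensen's inequality with Theorem~\ref{thm:concave}, and then superadditivity:
\begin{equation}\label{eq:jensen}
\sum_{t\in\mathbb T_N}W(tv,\pi'_t)
\le\sum_k\sum_t\theta_t^kW(tv,\nu_k)+\log J
\le\sum_kW(v,\nu_k)+\log J
\le W(v,\mu)+3\log N.
\end{equation}
Together, \eqref{eq:slices}--\eqref{eq:jensen} bound $W(\bar v,\pi)$ by $(1+1/N)(W(v,\mu)+3\log N)+\log(N+1)+1$. Since $W(v,\mu)\le N$ and $N\ge2$, this proves \eqref{eq:step1}.

\paragraph{Step 2: Duality.} The function $H(R):=\log\Zc(\bar v,R)$ on $\R^{S\times\mathbb T}$ is finite, convex and coordinatewise nonincreasing, and $H(R+c)=H(R)-c$ for constants $c$. Every subgradient of $H$ is therefore the negative of a probability vector. For probability vectors $\pi$ we have $W(\bar v,\pi)=\inf_R\{\ip{\pi}{R}+H(R)\}$. It follows that
\[
H(R)=\max_\pi\{W(\bar v,\pi)-\ip{\pi}{R}\},
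\]
where the maximum is over all probability vectors and is attained at the negative of a subgradient at $R$.

Substitute $R_{i,t}=a_it+b_i$ and add $\sum_i\mu_i(a_i+b_i)$. The expression being maximized becomes
\[
W(\bar v,\pi)+\sum_ia_i\Big(\mu_i-\sum_tt\pi_t(i)\Big)+\sum_ib_i\Big(\mu_i-\sum_t\pi_t(i)\Big).
\]
It is affine in $(a,b)$, and concave and upper semicontinuous in $\pi$ on a compact convex set. Sion's minimax theorem \cite{Sion} lets us exchange the maximum with the infimum over $a\ge0$ and $b\in\R^S$. That infimum is $-\infty$ unless $\pi\in\Pi$, so
\[
\inf_{a\ge0,\;b}\Big\{\sum_i\mu_i(a_i+b_i)+H\big((a_it+b_i)_{i,t}\big)\Big\}=\max_{\pi\in\Pi}W(\bar v,\pi).
\]
By \eqref{eq:step1}, after shifting $b$ by a constant we obtain $a'\ge0$ and $b'$ such that $(a'_it+b'_i)$ is feasible for $\bar v$ and
\[
\sum_i\mu_i(a_i'+b_i')\le W(v,\mu)+6\log N+4.
\]
Feasibility at $t=0$ gives $b'\ge0$.

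\paragraph{Step 3: From the grid to full rays.} Let $a_i=a_i'+1$. By the choice of $T$,
\[
\int\sup_{i\in S,\;t\in\{0,1/N,2/N,\dots\}}\gamma(y-tv_i)e^{-a_it-b_i'}\,\mathrm dy\le1+|S|\sum_{k>NT}e^{-k/N}\le2.
\]
The function $t\mapsto\frac12\|y-tv_i\|^2+a_it$ has second derivative $\|v_i\|^2$. On an interval of length $1/N$, it is thus at least its smaller endpoint value minus $\|v_i\|^2/(8N^2)$. Hence \eqref{eq:affine1} holds with $b_i=b_i'+\|v_i\|^2/(8N^2)+\log2$. These changes raise the average cost by at most $1+\frac18+\log2<2$, which gives \eqref{eq:affine2}.
\end{proof}

\begin{remark}[The logarithm is needed]
For a single point $v\ne0$ we have $W=0$. Choosing $t=\ip{y}{v}/\|v\|^2$ where this is positive shows that the integral in \eqref{eq:affine1} is at least $e^{-b}\|v\|/(a\sqrt{2\pi})$. So \eqref{eq:affine1} forces $a+b\ge\log\|v\|$.
\end{remark}

\section{Near Bayes Optimality of Dilated Energies}\label{sec:bayes}

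\subsection{Constructing the Star Body and the Profile}

Fix $\tau\ge1$. A \emph{ray system} $\Fc$ is a finite family of triples $(x_i,a_i,b_i)\in\R^d\times(0,\infty)\times\R$. Its regularizer is
\[
R_\Fc(x):=\inf\{a_it^\tau+b_i:x=tx_i,\ t\ge0\},
\]
which equals $+\infty$ off the rays. The suprema defining $\Phi_{R_\Fc,s}$ and $\Zc_s(R_\Fc)$ run over pairs $(i,t)$, and they involve $x_i$ only through $Ax_i$.

\begin{lemma}[Realizing a Ray System]\label{lem:realize}
Let $s\in(0,1]$.
\begin{enumerate}
\item[(i)] The quantities $\Zc_s(R_\Fc)$ and $L_s(R_\Fc)$ are finite and continuous in the triples. Likewise, for the energy \eqref{eq:alphabeta}, $L_s(E)$ is finite and continuous in $(\alpha,\beta)\in G\times C(\Sph)$ under uniform convergence.
\item[(ii)] Suppose that the $x_i$ are nonzero and have distinct directions. Then there are dilated energies $E_\Lambda\le R_\Fc$ of degree $\tau$ with $\Zc_s(E_\Lambda)\to\Zc_s(R_\Fc)$ as $\Lambda\to\infty$. For each $y$, the points minimizing $\frac12\|y-Ax\|^2+E_\Lambda(x)$ have norm at most $C_\Fc(1+\|y\|^2)$, where $C_\Fc$ does not depend on $\Lambda$. Their limit points as $\Lambda\to\infty$ minimize $\frac12\|y-Ax\|^2+R_\Fc(x)$.
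\end{enumerate}
\end{lemma}

\begin{proof}
Locally uniformly in the parameters, all these regularizers satisfy $R(x)\ge c\|x\|-c'$ with $c>0$. Distinguishing whether or not $\|sAx\|\le\|y\|/2$ shows that the integrand of $\Zc_s$ is bounded by a fixed, exponentially decaying function of $\|y\|$. Also $|\Phi_{R,1}(y)|\le\|y\|^2/2+c''$. For fixed $y$, the suprema may be restricted to a compact range of the radial parameter, so they are continuous in the parameters. Dominated convergence gives (i).

For (ii), let $u_i=x_i/\|x_i\|$. Choose $\alpha\in G$ and a continuous $\beta$ with $\alpha(u_i)=a_i/\|x_i\|^\tau$ and $\beta(u_i)=b_i$. Define $E_\Lambda$ by \eqref{eq:alphabeta}, with $\beta(u)$ replaced by $\beta(u)+\Lambda\min_i\|u-u_i\|$. Then $E_\Lambda\le R_\Fc$.

For fixed $y$, regard each objective as a continuous function of $(r,u)\in[0,\infty)\times\Sph$. Comparison with $(0,u_i)$ confines its minimum points to $r\le C_\Fc(1+\|y\|^2)$. On this compact set, the objectives increase with $\Lambda$ to the objective of the ray system. Hence the minimum values converge, and limit points of minimum points are minimum points. Dominated convergence gives the limit of $\Zc_s(E_\Lambda)$.
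\end{proof}

To treat many noise levels at once, let $L_s^\lambda$ and $\ell_s^\lambda$ denote the loss and the reference value for the signal $\lambda X$ at unit noise.

\begin{proposition}[A Dilated Energy with Small Loss]\label{prop:loss}
Let $\tau\ge1$ and $s\in[1/2,1]$. There are a ray system $\Fc$ and a dilated energy $E$, both of degree $\tau$, such that
\[
\max\{L_s^\lambda(R_\Fc),\,L_s^\lambda(E)\}\le\ell_s^\lambda+C\log(2+\Gamma)\qquad\text{for all }\lambda\in[0,1].
\]
\end{proposition}

\begin{proof}
Let $N=\lceil\Gamma\rceil+2$. Write $Y_\lambda=\lambda U+Z$, $m_\lambda=\E[\lambda U\mid Y_\lambda]$ and $V_\lambda=\E\|\lambda U-m_\lambda\|^2$, so that
\[
\ell_s^\lambda=-\tfrac12\lambda^2\Gamma-\tfrac12(1-s)V_\lambda+I(\lambda)/s.
\]

\paragraph{Step 1: Quantizing the posterior mean.} Fix $\lambda\in\{0,1/N,\dots,1\}$. We have $\E\|m_\lambda\|^2=\lambda^2\Gamma-V_\lambda$ and $\E\ip{Y_\lambda}{m_\lambda}=\lambda^2\Gamma$. Let $M$ be the conditional expectation of $\lambda U$ given the cell of a finite partition of $\R^n$ that contains $Y_\lambda$. Along refining partitions that generate the Borel sets, $M\to m_\lambda$ in $L^2$. We may therefore fix a partition with
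\begin{equation}\label{eq:quantize}
V':=\E\|\lambda U-M\|^2\le V_\lambda+1,\qquad
\E\Big[\tfrac12\|M\|^2-\ip{Y_\lambda}{M}\Big]\le-\tfrac12\lambda^2\Gamma-\tfrac12V_\lambda+1.
\end{equation}

Let $v_i$ be the distinct values that $M$ takes with positive probability $\mu_i$. Let $Q$ be the law of $\lambda U$, and let $Q_i$ be its law given $M=v_i$. Then $Q_i$ has mean $v_i$. Put
\[
R_i:=\KL(Q_i\|Q)+\frac{s^2}{2}\int\|w-v_i\|^2\,Q_i(\mathrm dw).
\]
This choice follows the entropy representation of the posterior-mean penalty; see \cite[Appendix B]{Liu}. The Donsker--Varadhan inequality gives
\[
\gamma(y-sv_i)e^{-R_i}\le\int\gamma(y-sw)\,Q(\mathrm dw)\qquad\text{for all }i\text{ and }y.
\]
The right side is a probability density, so $R$ is feasible for $sv$. By data processing, $\sum_i\mu_i\KL(Q_i\|Q)=I(\lambda U;M)\le I(\lambda)$. Thus
\begin{equation}\label{eq:Wbound}
W(sv,\mu)\le I(\lambda)+\tfrac12s^2V'.
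\end{equation}

\paragraph{Step 2: The ray system.} Since $I(\lambda)\le\Gamma/2$ and $V'\le\Gamma$, we have $W(sv,\mu)\le N$. Also $\sum_i\mu_i\|sv_i\|^2\le\Gamma\le N^2$. Apply Theorem~\ref{thm:affine} to $(sv,\mu)$ to obtain $a_i$ and $b_i$. Form the triples $(A^+v_i,\tilde a_i,\tilde b_i)$ with
\[
\tilde a_i=\frac{a_i}{s\tau},\qquad
\tilde b_i=\frac{b_i+(1-1/\tau)a_i+\log(N+1)}{s}.
\]
Because $\tau\ge1$,
\[
s(\tilde a_it^\tau+\tilde b_i)\ge a_it+b_i+\log(N+1)\qquad(t\ge0),
\]
with equality at $t=1$. Let $\Fc$ be the union of these families over the $N+1$ values of $\lambda$. By \eqref{eq:affine1}, $\Zc_s(R_\Fc)\le1$.

Now take $\lambda'\in[0,1]$ and a grid point $\lambda$ with $0\le\lambda'-\lambda\le1/N$. Let $M$ be the variable built for $\lambda$. Using $A^+M$ as a candidate in $\Phi_{R_\Fc,1}(Y_{\lambda'})$ gives
\begin{equation}\label{eq:candidate}
L_s^{\lambda'}(R_\Fc)\le\E\Big[\tfrac12\|M\|^2-\ip{Y_{\lambda'}}{M}\Big]+\sum_i\mu_i(\tilde a_i+\tilde b_i)+\frac1s\log\Zc_s(R_\Fc).
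\end{equation}
We have $\E\ip{U}{M}\ge0$, because $\lambda\E\ip UM=\E\|M\|^2$ and $M=0$ when $\lambda=0$. So replacing $Y_{\lambda'}$ by $Y_\lambda$ can only increase the right side. By \eqref{eq:quantize}, \eqref{eq:Wbound} and \eqref{eq:affine2}, the right side is at most $\ell_s^\lambda+C\log N$.

The error of estimating $U$ from $Y_\lambda$ is nonincreasing in $\lambda$ and at most $\Gamma$. Hence $V_{\lambda'}\le V_\lambda+(\lambda'^2-\lambda^2)\Gamma$. Since $(\lambda'^2-\lambda^2)\Gamma\le2$ and $I(\lambda)\le I(\lambda')$, we get $\ell_s^\lambda\le\ell_s^{\lambda'}+2$. This proves the bound for $R_\Fc$.

\paragraph{Step 3: The dilated energy.} Since $d\ge2$, an arbitrarily small perturbation makes the vectors of $\Fc$ nonzero with distinct directions. Perturb the values of $M$ accordingly. By Lemma~\ref{lem:realize}(i), the right side of \eqref{eq:candidate} then changes by an arbitrarily small amount, uniformly in $\lambda'\in[0,1]$.

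Take $E_\Lambda$ from Lemma~\ref{lem:realize}(ii). The inequality $E_\Lambda\le R_\Fc$ implies $\Phi_{E_\Lambda,1}\ge\Phi_{R_\Fc,1}$. So for large $\Lambda$ we have $L_s^{\lambda'}(E_\Lambda)\le L_s^{\lambda'}(R_\Fc)+1$ for all $\lambda'$ at once.
\end{proof}

\subsection{Error Guarantees}

\begin{theorem}[Near Bayes Optimality]\label{thm:main}
Let $d\ge2$, let $P$ have finite second moment, and let $A\in\R^{n\times d}$ have rank $n$. Fix $\tau\ge1$, $\sigma_0>0$ and $\varepsilon\in(0,1]$, and put $\Delta=\log(2+\snr(\sigma_0))$. There are a unit-volume star body $K$ and a profile $g\in G$ such that, for every $\sigma\ge\sigma_0$, every $1$-minimizer $\hx$ of
\begin{equation}\label{eq:problem}
\frac{1}{2\sigma^2}\|Y-Ax\|^2+E_{K,\sigma g,\tau}(x),\qquad Y=AX+\sigma Z,
\end{equation}
satisfies
\[
\E\|A(\hx-X)\|^2\le(1+\varepsilon)V(\sigma)+(2+\varepsilon)\big[V((1+\varepsilon)\sigma)-V(\sigma)\big]+\frac{C\sigma^2\Delta}{\varepsilon}.
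\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:loss} to $X/\sigma_0$ with $s=1/(1+\varepsilon)$. Up to an additive constant, the resulting energy is $E_{K,g,\tau}$ with $K$ of unit volume. After division by $\sigma$, problem \eqref{eq:problem} is the unit-noise problem with regularizer $E_{K,g,\tau}$ and signal $\lambda X/\sigma_0$, where $\lambda=\sigma_0/\sigma\le1$. Apply Theorem~\ref{thm:calibration} with $\eta=1$ and multiply by $\sigma^2$.
\end{proof}

The bracketed term measures how quickly the Bayes error changes with the noise level. It can be bounded for every prior, including one at a phase transition.

\begin{corollary}[A Uniform Rate]\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $k=n$. If $\|AX\|\le B\sigma_0$ almost surely for some $B>0$, one may instead take $k=\min\{n,B^2\}$. There is a pair $(K,g)$ such that, for every $\sigma\ge\sigma_0$ and every $1$-minimizer of \eqref{eq:problem},
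\[
\E\|A(\hx-X)\|^2\le V(\sigma)+C\sigma^2\big(k^{3/4}\sqrt\Delta+\Delta\big).
\]
\end{corollary}

\begin{proof}
Rescale so that $\sigma=1$, and let $m(y)=\E[U\mid U+Z=y]$. The estimators $Y$ and $0$ show that $V\le k$. We claim that
\begin{equation}\label{eq:modulus}
V(1+\varepsilon)-V\le24\,k^{3/2}\varepsilon,\qquad0<\varepsilon\le1.
\end{equation}

Suppose first that $\|U\|\le B$, and let $s=1/(1+\varepsilon)$. Given $U$, the total variation distance between the laws of $sU+Z$ and $U+Z$ is at most $\varepsilon B/2$. Since $\|m(y)-U\|^2\le4B^2$,
\[
V(1+\varepsilon)\le\E\|m(sU+Z)-U\|^2\le V+2B^3\varepsilon.
\]

Now let $U$ be arbitrary. If $\varepsilon\ge1/(6\sqrt n)$, then $V(1+\varepsilon)\le4n\le24n^{3/2}\varepsilon$. Otherwise $\delta:=(1+\varepsilon)^2-1\le3\varepsilon\le1/(2\sqrt n)$. The $\chi^2$-divergence of the law of $(1+\varepsilon)Z$ from that of $Z$ is then
\[
(1-\delta^2)^{-n/2}-1\le n\delta^2\le9n\varepsilon^2.
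\]
Also $m(Y)-U=Z-\E[Z\mid Y]$, so $\E\|m(Y)-U\|^4\le16\,\E\|Z\|^4\le48n^2$. By Cauchy--Schwarz,
\[
V(1+\varepsilon)\le\E\|m(U+(1+\varepsilon)Z)-U\|^2\le V+21n^{3/2}\varepsilon.
\]
This proves \eqref{eq:modulus}.

The excess in Theorem~\ref{thm:main} is therefore at most $C(k\varepsilon+k^{3/2}\varepsilon+\Delta/\varepsilon)$. Choose $\varepsilon=\min\{1,k^{-3/4}\sqrt\Delta\}$, which does not depend on $\sigma$.
\end{proof}

For $A=I_d$, these are bounds on the reconstruction error. When $A$ has a kernel, the prediction error does not see the component of $\hx$ in $\ker A$. That component can be controlled as well.

\begin{theorem}[Reconstruction Error for General Operators]\label{thm:signal}
Let $d\ge2$ and $\tau=1$, let $A\in\R^{n\times d}$ have rank $n$, and fix $\sigma>0$. Suppose that $\|X\|\le B$ almost surely, and put $\Delta'=\log(2+\|A\|^2B^2/\sigma^2)$. There is a pair $(K,g)$ such that every minimizer of \eqref{eq:problem} satisfies
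\[
\E\|\hx-X\|^2\le\E\|\E[X\mid Y]-X\|^2+C\sigma^2\|A^+\|^2\big(n^{3/4}\sqrt{\Delta'}+\Delta'\big).
\]
\end{theorem}

For operators with orthonormal rows, as in inpainting, $\|A^+\|=1$. The proof is in Appendix~\ref{app:signal}. It selects the kernel component through small differences in the objective, so Theorem~\ref{thm:signal}, unlike Theorem~\ref{thm:main}, is stated for exact minimizers only.

\subsection{Necessity of the Profile and of the Degree}\label{sec:sharp}

In this subsection $A=I_d$ and $\sigma=1$. For both distributions below, Corollary~\ref{cor:rate} provides a dilated energy of degree one with excess error $O(d^{3/4}\sqrt{\log d})$.

\begin{proposition}[Degrees below One Fail]\label{prop:degree}
Let $0<\tau<1$ and $\kappa=(1-\tau)/(2-\tau)$. Let $P=\mathcal N(0,vI_d)$ with $v/(1+v)=\kappa/2$. For every pair $(K,g)$, every minimizer of \eqref{eq:problem} has $\E\|\hx-X\|^2\ge dv$, whereas $V=dv/(1+v)$.
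\end{proposition}

\begin{proof}
If $\hx\ne0$, then $t=1$ minimizes $\frac12\|Y-t\hx\|^2+ct^\tau$ over $t>0$, for some $c>0$. The first- and second-order conditions read $c\tau=\ip{Y-\hx}{\hx}$ and $\|\hx\|^2\ge(1-\tau)c\tau$. Hence $\|\hx\|^2\ge\kappa\ip{Y}{\hx}$, and this also holds when $\hx=0$. The posterior mean is $m=\kappa Y/2$, so the inequality says that $\|\hx-m\|\ge\|m\|$. Therefore
\[
\E\|\hx-X\|^2=V+\E\|\hx-m\|^2\ge V+\E\|m\|^2=dv.\qedhere
\]
\end{proof}

\begin{proposition}[Constant Profiles Fail]\label{prop:constant}
Let $P=\frac13\sum_{j=1}^3\mathcal N(0,v_jI_d)$ with $(v_1,v_2,v_3)=(1,3,8)$. There are absolute constants $c>0$ and $d_0$ such that, for all $d\ge d_0$, all star bodies $K$ and all $\tau>0$, every minimizer of $\frac12\|Y-x\|^2+\|x\|_K^\tau$ satisfies $\E\|\hx-X\|^2\ge V+cd$.
\end{proposition}

No volume constraint is imposed on $K$ here, so all positive regularization weights are covered.

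\begin{proof}
Suppose instead that the excess is $o(d)$ along a sequence $d\to\infty$, with $K$ and $\tau$ depending on $d$. Put $\lambda_j=v_j/(1+v_j)$, $c_j=\sqrt{1+v_j}$ and $r_j=\lambda_jc_j$. Conditioning on the mixture component gives
\[
\E\|\hx-X\|^2=\frac13\sum_j\big(d\lambda_j+\E\|\hx(c_jZ)-r_jZ\|^2\big).
\]
The component can be read from $\|Y\|^2/d$ with probability tending to one. Multiplying $Y$ by the corresponding $\lambda_j$ shows that $V\le\frac13\sum_jd\lambda_j+o(d)$. Hence $\E\|\hx(c_jZ)-r_jZ\|^2=o(d)$ for each $j$.

Choose a realization of $Z$ with $\|Z\|^2/d\to1$ at which all three squared errors are $o(d)$. Set $u=Z/\|Z\|$, $y_j=c_jZ/\sqrt d$ and $z_j=\hx(c_jZ)/\sqrt d$. Then $y_j=c_ju+o(1)$ and $z_j=r_ju+o(1)$ in norm. Each $z_j$ minimizes $\frac12\|y_j-z\|^2+R(z)$, where $R(z)=\|\sqrt d\,z\|_K^\tau/d$ is nonnegative and homogeneous of degree $\tau$. Stationarity along the ray through $z_j$ gives
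\begin{equation}\label{eq:stationary}
\tau R(z_j)=\ip{y_j-z_j}{z_j}\longrightarrow r_j(c_j-r_j)=\lambda_j.
\end{equation}
Pass to a subsequence on which $\tau\to\tau_\infty\in[0,\infty]$.

Suppose that $\tau_\infty<\infty$. Comparing $z_j$ with the candidate $(r_j/r_l)z_l$ gives $R(z_j)\le(r_j/r_l)^\tau R(z_l)+o(1)$. Multiply by $\tau$, use \eqref{eq:stationary}, and then exchange $j$ and $l$. This yields $\lambda_j/\lambda_l=(r_j/r_l)^{\tau_\infty}$. We have $(\lambda_j)=(\frac12,\frac34,\frac89)$ and $(r_j)=(\frac1{\sqrt2},\frac32,\frac83)$, so
\[
\big(3/\sqrt2\big)^{\tau_\infty}=\tfrac32\qquad\text{and}\qquad(16/9)^{\tau_\infty}=\tfrac{32}{27}.
\]
The first equation forces $\tau_\infty>1/2$ and the second forces $\tau_\infty<1/2$, a contradiction.

Suppose that $\tau_\infty=\infty$. Then $R(z_3)\to0$ by \eqref{eq:stationary}. Since $c_1<r_3$, the objective at $y_1$ of the candidate $(c_1/r_3)z_3$ tends to zero. The objective of $z_1$ is at least $\frac12(c_1-r_1)^2+o(1)=\frac14+o(1)$. This is again a contradiction.
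\end{proof}

\begin{remark}[Isotropy cost and reconstruction]
The mixture in Proposition~\ref{prop:constant} is rotation invariant. Its isotropy cost is zero, and its KL-optimal profile is constant for every degree \cite[Sections 4.2--4.4]{NL}. So the KL-optimal energy has excess error of order $d$, while another energy in the same family has excess $o(d)$. In particular, zero isotropy cost does not imply that anisotropic dilation is useless for reconstruction.
\end{remark}

\section{Statistical Learning Guarantees}\label{sec:learning}

The tempered loss involves only noisy observations, so it can be estimated without clean signals. Take $\sigma=1$, and fix $A$, $\tau\ge1$, $\varepsilon\in(0,1]$ and $s=1/(1+\varepsilon)$. Let $E_1,E_2,\dots$ be dilated energies of degree $\tau$, with weights $w_k>0$ satisfying $\sum_kw_k\le1$. Given independent copies $Y_j=AX_j+Z_j$ of $Y$ for $j\le m$, let $\widehat k$ minimize
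\[
-\frac1m\sum_{j=1}^m\Phi_{E_k,1}(Y_j)+\frac1s\log\Zc_s(E_k)+\frac{\log(1/w_k)}{sm}.
\]
We then reconstruct the same observations, letting $\hx_j$ minimize $\frac12\|Y_j-Ax\|^2+E_{\widehat k}(x)$.

\begin{theorem}[Learning from Noisy Observations]\label{thm:learning}
For every $P$ with finite second moment,
\[
\frac1m\sum_{j=1}^m\E\|A(\hx_j-X_j)\|^2\le(2+\varepsilon)V(1+\varepsilon)-V+\frac{2(1+\varepsilon)}{\varepsilon}\inf_k\Big\{L_s(E_k)-\ell_s+\frac{\log(1/w_k)}{sm}\Big\}.
\]
Suppose also that the pairs $(\alpha,\beta)$ of the $E_k$ in \eqref{eq:alphabeta} are uniformly dense in $G\times C(\Sph)$. Then the limit superior of the left side as $m\to\infty$ obeys the bound of Theorem~\ref{thm:main} with $\sigma=\sigma_0=1$.
\end{theorem}

\begin{proof}
Add constants so that $\Zc_s(E_k)=1$ for all $k$. Then $E_k\ge0$. For an infinite family the criterion therefore tends to infinity with $k$, so $\widehat k$ exists.

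Treat $(X_1,\dots,X_m)$ as one signal, observed through the block-diagonal operator with blocks $A$, and use the regularizer
\[
R(x_1,\dots,x_m):=\inf_k\Big\{\sum_jE_k(x_j)+\frac1s\log\frac1{w_k}\Big\}.
\]
The vector $(\hx_1,\dots,\hx_m)$ is a minimizer of this joint problem. Bounding the supremum over $k$ by a sum gives $\Zc_s(R)\le\sum_kw_k\le1$. Hence $L_s(R)\le mL_s(E_k)+s^{-1}\log(1/w_k)$ for every $k$. In the joint problem, $\Gamma$, $V(\cdot)$, $I(\cdot)$ and $\ell_s$ are all multiplied by $m$. Theorem~\ref{thm:calibration} gives the first claim.

Under the density assumption, Proposition~\ref{prop:loss} and Lemma~\ref{lem:realize}(i) give $\inf_kL_s(E_k)\le\ell_s+C\log(2+\Gamma)$. The second claim follows.
\end{proof}

\section{Conclusion}

Under white Gaussian noise, a star body and a dilation profile suffice to approach the Bayes prediction error of any distribution with finite second moment, up to the remainder in \eqref{eq:headline}. The profile is needed for this, and degree one is the smallest degree for which it holds. The KL fit of the clean distribution need not find such a pair, whereas the tempered loss of the noisy data certifies one.

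Several questions remain. We do not know whether the exponent $3/4$ is optimal, or how regular $g$ and $\rho_K$ can be made. It would also be useful to determine which families of forward operators can share one pair $(K,g)$, and for which distributions the resulting variational problem can be solved efficiently.

\appendix
\section{Additional Proofs}\label{app:signal}

\begin{proof}[Proof of Theorem~\ref{thm:signal}]
Rescale so that $\sigma=1$. Let $\Pi_0$ be the orthogonal projection onto $\ker A$, and let $w(y)=\Pi_0\E[X\mid Y=y]$. This function is continuous and bounded by $B$. By orthogonality,
\[
\E\|\hx-X\|^2-\E\|\E[X\mid Y]-X\|^2\le\|A^+\|^2\big(\E\|A(\hx-X)\|^2-V\big)+\E\|\Pi_0\hx-w(Y)\|^2.
\]
If $\ker A=\{0\}$, Corollary~\ref{cor:rate} finishes the proof, so assume otherwise.

Put $\varepsilon=\min\{1,n^{-3/4}\sqrt{\Delta'}\}$ and $s=1/(1+\varepsilon)$. For a regularizer $R$, define its \emph{kernel error} as $\E\max_x\|\Pi_0x-w(Y)\|^2$, where $x$ runs over the points minimizing $\frac12\|Y-Ax\|^2+R(x)$. By Theorem~\ref{thm:calibration} and \eqref{eq:modulus}, it suffices to find a dilated energy of degree one with loss at most $\ell_s+C\Delta'$ and kernel error at most $2\|A^+\|^2$.

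\paragraph{Step 1: Keeping the minimizer away from the origin.} Start from the ray system of Proposition~\ref{prop:loss} and write $v_i=Ax_i$. After a small perturbation, all $v_i$ are nonzero. Rescaling $x_i$ and $a_i$ by a common factor, we may assume that $\|v_i\|=1$. The loss depends only on the triples $(v_i,a_i,b_i)$, so we may take $x_i=A^+v_i$.

Let $b_*=\min_ib_i$ and $a_*=1/(1+\|A\|^2B^2)$, and fix a unit vector $e\in\R^n$. Add two rays with $(v,a,b)=(\pm e,a_*,b_*)$, and delete repeated triples. A one-dimensional integration shows that each new ray adds at most $e^{-sb_*}(1+1/a_*)$ to $\Zc_s$. The old value of $\Zc_s$ was at least $e^{-sb_*}$, and $\Phi$ can only increase. So the loss is still at most $\ell_s+C\Delta'$.

On ray $i$, the optimal parameter and the optimal value in $\Phi_{R_\Fc,1}(y)$ are
\[
t_i(y)=(\ip{y}{v_i}-a_i)_+,\qquad\varphi_i(y)=\tfrac12t_i(y)^2-b_i.
\]
Let $D_i$ be the open set on which $t_i>0$ and $\varphi_i>\varphi_j$ for all $j\ne i$. Let $O$ be the set on which $t_i=0$ for every index $i$ maximizing $\varphi_i$. Because $a_i>0$, distinct triples give distinct nonconstant polynomials $\frac12(\ip y{v_i}-a_i)^2-b_i$. Hence $O$ and the sets $D_i$ cover $\R^n$ up to a null set.

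On $O$ we have $\max_i\varphi_i\le-b_*$, which forces $|\ip ye|\le a_*$. Thus $\mathbb P(Y\in O)\le a_*$, and
\[
\E\big[\|w(Y)\|^2\mathbf 1_O(Y)\big]\le B^2a_*\le\|A\|^{-2}\le\|A^+\|^2.
\]

\paragraph{Step 2: Splitting the rays.} Fix $\zeta>0$. Choose continuous maps $f_i:\R^n\to\ker A$, compactly supported in $D_i$, such that
\[
\sum_i\E\big[\|t_i(Y)f_i(Y)-w(Y)\|^2\mathbf 1_{D_i}(Y)\big]\le\zeta.
\]
For instance, multiply $w/t_i$ by suitable cutoff functions. Define
\[
\Psi_i(y):=\big(t_i(y)\,(y-t_i(y)v_i),\ t_i(y)\big)\in\R^n\times\R.
\]
This is a homeomorphism of $D_i$ onto its image, with inverse $(p,q)\mapsto p/q+qv_i$.

For each nonempty $D_i$, let $y_{i1},\dots,y_{iJ}$ be the first $J$ terms of a dense sequence in $D_i$. Call $k$ \emph{nearest} for $y\in D_i$ if it minimizes $\|\Psi_i(y)-\Psi_i(y_{ik})\|$. As $J\to\infty$, all nearest points $y_{ik}$ converge to $y$. By dominated convergence, we may fix $J$ so that
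\[
\sum_i\E\Big[\mathbf 1_{D_i}(Y)\max_{k\text{ nearest}}\|t_i(Y)f_i(y_{ik})-w(Y)\|^2\Big]\le2\zeta.
\]

Write $\Psi_i(y_{ik})=(p_{ik},q_{ik})$. For small $\delta>0$, replace each ray $i$ with nonempty $D_i$ by the $J$ triples
\[
x_{ik}=A^+(v_i+\delta p_{ik})+f_i(y_{ik}),\qquad
a_{ik}=a_i-\delta q_{ik},\qquad
b_{ik}=b_i+\frac\delta2\|\Psi_i(y_{ik})\|^2.
\]
For fixed $y\in D_i$, differentiation in $\delta$ shows that the optimal value on ray $(i,k)$ is
\[
\varphi_i(y)+\frac\delta2\Big(\|\Psi_i(y)\|^2-\|\Psi_i(y)-\Psi_i(y_{ik})\|^2\Big)+O(\delta^2).
\]
So for small $\delta$, every optimal ray has the form $(i,k)$ with $k$ nearest. Its optimal parameter $t$ tends to $t_i(y)$, and the kernel component of the corresponding point is $tf_i(y_{ik})$.

For $y\in O$ and small $\delta$, every optimal ray comes from an index maximizing $\varphi_i(y)$, so its optimal parameter tends to zero. Once $\delta$ is small, all optimal parameters are at most $2\|y\|$ for every $y$. By the reverse Fatou lemma, the limit superior of the kernel error as $\delta\to0$ is at most $\|A^+\|^2+2\zeta$. By Lemma~\ref{lem:realize}(i), the loss converges to its previous value. Fix $\delta$ so that the kernel error is at most $\|A^+\|^2+3\zeta$ and the loss has risen by at most one.

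\paragraph{Step 3: Passing to a dilated energy.} Every vector of the new system has nonzero image under $A$. A generic small change of the kernel components therefore makes all directions distinct. It changes neither the loss nor the optimal rays and parameters, so we can keep the kernel error below $\|A^+\|^2+4\zeta$.

Apply Lemma~\ref{lem:realize}(ii). Since $Y$ has a finite fourth moment, the reverse Fatou lemma shows that $E_\Lambda$ has kernel error at most $\|A^+\|^2+5\zeta$ for large $\Lambda$. Its loss is then at most $\ell_s+C\Delta'$. Taking $\zeta=\|A^+\|^2/5$ completes the proof.
\end{proof}

\end{document}
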